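# Which Incomplete Causes Can Screen-Off? A No-Go Theorem for Monotone Causes and Its Converse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sober and Steel proved that, given non-degeneracy, weak influence, and ordinal invariance, a composite cause that screens-off two effects has no component that does so. This article determines exactly which sets of monotone causes can screen-off together, when some causes move the effects in the same direction and others move them in opposite directions. The variables are finite, the causes are non-degenerate, and each monotone cause moves both effects in some background. The causes are also *aligned*: different kinds are independent, and each monotone kind has a totally positive distribution. Under these assumptions, whether or not the composite screens-off, the sets that screen-off form an antichain in the order that adds causes of the first kind and deletes causes of the second. Conversely, every antichain occurs, even with independent dichotomous causes. Sober and Steel's theorem is the one-cause case, applied within a fixed background. The results give a sharp bound on how many sets can screen-off, and a lower bound on the dependence that remains. For dichotomous causes, alignment is necessary as well as sufficient for the antichain conclusion to hold for all effects with the given signs.

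1 *Introduction*
2 *Monotonicity and Alignment Conditions*
3 *A No-Go Theorem for Arbitrary Sets of Causes*
4 *Three Converses*
5 *Examples Illustrating Theorems 1 and 2*
6 *Completeness and Faithfulness*
*Appendix*

## 1 Introduction

A seaside town has an ice-cream van and a soup stall, either of which may sell out on a given day. A public holiday helps both. So does the arrival of a cruise ship. Hot weather helps the van and hurts the stall. Suppose that these three causes are independent, and that their conjunction screens-off the van's selling out from the stall's. Could a shorter list of causes screen-off too? There are seven shorter lists, counting the empty one, and so 128 conceivable answers to the question of which of them do. We will see that exactly five answers are possible.

The starting point is the no-go theorem of Sober and Steel ([2013], Theorem 6 and Corollary 3). Suppose that a non-degenerate composite cause screens-off, and hold one component fixed in some state. Suppose that the other causes can still change the probability of a certain outcome of the first effect. Suppose also that every change in them that raises this probability raises the probability of a certain outcome of the second effect, or else that every such change lowers it. Then the component does not screen-off.

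The last assumption, *ordinal invariance*, covers simultaneous changes in several causes, and this makes it demanding. It fails when the omitted causes include both the ship and the weather. It can fail when they are just the holiday and the ship, since the van may prefer a holiday while the stall prefers a ship. The theorem also compares a cause only with a refinement of that cause, as does the related result of Hofer-Szabó and Rédei ([2004]). It does not tell us whether the holiday and the weather could each screen-off.

Theorem 1 below asks for consistency of direction one cause at a time, and allows different causes to have different signs. It assumes strong influence and a condition on the distribution of the causes, both of which hold automatically in the case that Sober and Steel treat. It does not assume that the composite screens-off. Its conclusion concerns all $2^n$ sets of causes, including pairs of sets neither of which contains the other. Theorem 2 shows that every pattern of screening-off that Theorem 1 leaves open really occurs. Theorems 3 and 4 examine how far the assumptions are needed.

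Several ingredients are familiar. Monotone dependence survives averaging over suitable omitted variables (Cox and Wermuth [2003]; VanderWeele and Robins [2009]). Increasing functions of totally positive variables have non-negative covariance; this is the FKG inequality (Fortuin *et al.* [1971]). Holland and Rosenbaum ([1986]) study positive conditional association in monotone latent variable models. Fallat *et al.* ([2017]) show that, when all the variables, effects included, are jointly totally positive, conditional independence is upward-stable and singleton-transitive. When all causes have the same sign and the composite screens-off, the qualitative part of Theorem 1 is essentially a strict FKG inequality, and I claim no novelty for that case.¹ The step from antichains to counting is the one Erdős ([1945]) took for signed sums. What this article adds is the exact classification for mixed signs and arbitrary interactions, its quantitative form, and the necessity of the distributional condition for dichotomous causes.

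> ¹ As I recall, the FKG inequality was applied to this screening-off problem by Mike Steel and Amelia Taylor, although I cannot supply the reference.

## 2 Monotonicity and Alignment Conditions

The causes $C_1,\dots,C_n$ and the effects $E_1,E_2$ each have finitely many states. Write $V=\{1,\dots,n\}$, let $C_S$ be the conjunction of the causes indexed by $S\subseteq V$, and let $C=C_V$. The set $S$ *screens-off* if $E_1$ and $E_2$ are independent conditional on each state of $C_S$. For $S=\emptyset$ this means unconditional independence. The collection of all sets that screen-off is the *screening family* of the system.

Choose a function $X$ of $E_1$ and a function $Y$ of $E_2$, each with values in $[0,1]$. These may be indicators of particular outcomes, as in Sober and Steel's theorem, or any other scores. For dichotomous effects, with states 0 and 1, take $X=E_1$ and $Y=E_2$. Put

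$$\pi(c)=Pr(C=c),\qquad f(c)=\mathbb E[X\mid C=c],\qquad g(c)=\mathbb E[Y\mid C=c].$$

Divide $V$ into three groups, any of which may be empty: the *concordant* causes $P$, the *discordant* causes $N$, and the remaining causes $R$. The states of each cause in $P\cup N$ are linearly ordered. Nothing is assumed about how the causes in $R$ bear on the effects. There are four conditions.

**Non-degeneracy (n-D):** $\pi(c)>0$ for every $c$.

**Monotonicity (Mon):** With the other causes held at any states, raising a cause in $P$ lowers neither $f$ nor $g$, and raising a cause in $N$ neither lowers $f$ nor raises $g$.

**Strong influence (s-I):** For each $i\in P\cup N$, some change in $C_i$ alone, at some setting of the other causes, changes both $f$ and $g$.

**Alignment (Al):** The three vectors $C_P,C_N,C_R$ are mutually independent, and the distributions of $C_P$ and of $C_N$ are totally positive.

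Here a distribution $\lambda$ is *totally positive* if

$$\lambda(x)\lambda(y)\le \lambda(x\wedge y)\,\lambda(x\vee y)\quad\text{for all }x,y,$$

where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Independent causes are always aligned. So is a single cause, whatever its distribution. Alignment also allows strong positive dependence among causes of the same kind.

Conditions n-D and s-I come from Sober and Steel, with s-I adapted to scores. No condition requires $f$ or $g$ to be additive, and none restricts the dependence between the effects given $C$.

## 3 A No-Go Theorem for Arbitrary Sets of Causes

Write $S\preceq T$ when $T$ can be obtained from $S$ by adding concordant causes and deleting discordant ones:

$$S\cap P\subseteq T\cap P,\qquad S\cap N\supseteq T\cap N,\qquad S\cap R=T\cap R.$$

Write $S\prec T$ if also $S\ne T$. An *antichain* is a family containing no two sets with $S\prec T$.

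The dependence that $S$ leaves unexplained can be measured by the mean conditional covariance, or by the conditional mutual information (with natural logarithms):

$$\Phi(S)=\mathbb E\,[\operatorname{Cov}(X,Y\mid C_S)],\qquad I(S)=I(E_1;E_2\mid C_S).$$

Both vanish when $S$ screens-off.

We also need a measure of strong influence. For $i\in P\cup N$, states $a<b$ of $C_i$, and a state $z$ of all the other causes, let $\Delta_{ab}f(z)=f(b,z)-f(a,z)$, and likewise for $g$. Define

$$\tau_i=\sum_{a<b}\left(\sum_z\sqrt{\pi(a,z)\,\pi(b,z)\,\bigl|\Delta_{ab}f(z)\,\Delta_{ab}g(z)\bigr|}\right)^2 .$$

Given n-D, condition s-I says exactly that every $\tau_i$ is positive.

**Theorem 1 (mixed signs, with no assumption of completeness)**

Assume n-D, Mon, s-I, and Al. Then the screening family is an antichain. More precisely, if $S\prec T$, and $S\triangle T$ is the set of causes in just one of $S$ and $T$, then

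$$\Phi(S)-\Phi(T)\ \ge\sum_{i\in S\triangle T}\tau_i\ >\ 0 \tag{1}$$

and

$$\sqrt{I(S)}+\sqrt{I(T)}\ \ge\ \sqrt8\sum_{i\in S\triangle T}\tau_i . \tag{2}$$

The proofs of the theorems are in the Appendix. The idea here is that taking a concordant cause into account always lowers $\Phi$, and taking a discordant cause into account always raises it. Along a chain of sets, therefore, $\Phi$ can be zero at most once.

For example, a concordant cause and a discordant cause cannot each screen-off by itself, since $\{j\}\prec\emptyset\prec\{i\}$ when $j\in N$ and $i\in P$. This is so even if the list of causes is far from complete.

Screening-off must hold in every background, so it can be refuted in just one. Applying Theorem 1 to a conditional distribution gives the following.

**Corollary 1 (one background suffices)**

Let $B$ be any further finite variable, and let $\beta$ be a state of $B$ with positive probability. Suppose that n-D, Mon, s-I, and Al hold conditional on $B=\beta$. Then the sets $S$ for which $(B,C_S)$ screens-off form an antichain.

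Sober and Steel's Theorem 6 follows from the case $n=1$. Let $B$ be their retained cause, let $\beta$ be the state at which they assume weak influence and ordinal invariance, and let $X,Y$ indicate the two outcomes concerned. Order the states of the omitted cause by increasing $f$. Break ties by increasing $g$ if the effects move together, and by decreasing $g$ if they move oppositely. Ordinal invariance now gives Mon. Weak influence supplies a change that moves $f$, and ordinal invariance makes this change move $g$, which gives s-I. Alignment is automatic. The empty set and the singleton are comparable, so $B$ and the composite cannot both screen-off. Their Corollary 3 follows, as in their article, by treating all the omitted causes as one variable.

## 4 Three Converses

The first converse says that the assumptions of Theorem 1 impose no further restriction on the screening family.

**Theorem 2 (every antichain occurs)**

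Fix any division of $V$ into $P,N,R$, and let $\mathcal A$ be any antichain. There are independent dichotomous causes and two dichotomous effects that satisfy n-D, Mon, s-I, and Al, and whose screening family is exactly $\mathcal A$. All joint states of the causes and effects can be given positive probability.

Thus a family of sets is the screening family of a system meeting the four conditions *if and only if* it is an antichain. Requiring the composite to screen-off just adds the requirement that $V$ belong to the family. This classification lets us count.

**Corollary 2 (how many sets can screen-off)**

Assume n-D, Mon, s-I, and Al. Let $p=|P|$, $q=|N|$, and $m=p+q\ge1$.

(a) At most $2^{n-m}\binom{m}{\lfloor m/2\rfloor}$ sets screen-off. This is a proportion less than $1/\sqrt m$ of all sets.

(b) Suppose that $R=\emptyset$ and that the composite screens-off. Then every other set that screens-off omits both a concordant and a discordant cause. The number of sets that screen-off, including $V$, is at most

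$$M(p,q)=1+\max_{d\in\mathbb Z}\ \sum_{\substack{a,b\ge1\\ a-b=d}}\binom pa\binom qb .$$

(c) Let $\tau=\min_{i\in P\cup N}\tau_i$. For each positive integer $k$, the proportion of sets with $I(S)<2k^2\tau^2$ is less than $k/\sqrt m$.

The bounds on the number of sets in (a) and (b) are attained for all $p$ and $q$.

The construction behind Theorem 2 also settles what happens if monotonicity is dropped. Sober and Steel showed that, for dichotomous variables satisfying n-D and s-I, deleting exactly one cause from a screening composite destroys screening-off (their Corollary 2). Nothing else is excluded.

**Corollary 3 (without monotonicity)**

Let $\mathcal F$ be a family of sets containing $V$. It is the screening family of some system with dichotomous effects and independent, non-degenerate, dichotomous causes, each having strong influence, if and only if it contains no set of size $n-1$.

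The second converse concerns alignment. For dichotomous causes, no weaker condition on their distribution will do.

**Theorem 3 (alignment is necessary)**

Let the causes have states $0<1$. Fix $P,N,R$ and a non-degenerate distribution $\pi$. The following are equivalent:

(i) $\pi$ satisfies Al.

(ii) For every conditional distribution of two dichotomous effects given $C$ that satisfies Mon and s-I, whether or not the composite screens-off, the screening family is an antichain.

The third converse applies when nothing is known about the distribution of the causes beyond n-D. Some form of ordinal invariance is then unavoidable, and we can say which. For a state $s$ of $C_S$ and states $y,y'$ of the omitted causes, put

$$d_s(y,y')=[f(s,y)-f(s,y')]\,[g(s,y)-g(s,y')].$$

**Theorem 4 (the exact distribution-free condition)**

Let the effects be dichotomous, fix $f$ and $g$, and suppose that the composite screens-off. A proper subset $S$ of $V$ fails to screen-off under every non-degenerate distribution of the causes if and only if, for some state $s$, the numbers $d_s(y,y')$ are not all zero and no two have opposite signs.

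This adapts the classical converse of Chebyshev's order inequality. The condition is strictly weaker than Sober and Steel's, because it permits ties in both effects. For example, the rows $f(s,\cdot)=(0.2,0.4,0.4)$ and $g(s,\cdot)=(0.2,0.2,0.4)$ satisfy it, but they violate ordinal invariance whichever effect is put first.

## 5 Examples Illustrating Theorems 1 and 2

Return to the seaside, with $P=\{1,2\}$ for the holiday and the ship, and $N=\{3\}$ for the weather. The composite screens-off, so Corollary 2(b) leaves $\emptyset$, $\{1\}$, and $\{2\}$ as the only other candidates. The empty set is comparable with each of the other two. Besides the composite, then, the screening family can contain nothing, the empty set alone, the holiday alone, the ship alone, or each of the holiday and the ship. By Theorem 2, all five possibilities occur.

The last has a simple realization, which works for any $n$ when $R=\emptyset$. Let the causes be independent fair coins, let the effects be independent given $C$, and set

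$$f(x)=\frac{1+\sum_{i\in V}x_i}{n+2},\qquad g(x)=\frac{1+\sum_{i\in P}x_i+\sum_{i\in N}(1-x_i)}{n+2}.$$

In every state of $C_S$ the covariance of the effects is

$$\frac{|P\setminus S|-|N\setminus S|}{4(n+2)^2}.$$

Each $\tau_i$ is $1/(4(n+2)^2)$, so the first inequality in (1) is an equality for every comparable pair.² A set screens-off precisely when it omits equally many causes of the two kinds. There are $\binom np$ such sets, which attains the bound in Corollary 2(a) when $p=\lfloor n/2\rfloor$.

> ² The constant in (2) is also best possible. Take one fair cause that screens-off, with $f=g=\frac12\pm\theta$. Then $\tau_1=\theta^2$, $I(\{1\})=0$, and $I(\emptyset)\sim8\theta^4$ as $\theta\to0$.

Table 1 shows how much difference a single discordant cause makes.

**Table 1.** The largest possible screening family for ten monotone causes that meet the four conditions and jointly screen-off

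| Number of discordant causes | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Sets that screen-off, out of 1024 | 1 | 127 | 197 | 232 | 247 | 252 |

Additive examples would not suffice to prove Theorem 2. With six concordant causes, the sets $\{1,2\}$, $\{3,4\}$, $\{1,3,5\}$, and $\{2,4,6\}$ form an antichain. For independent causes and additive $f,g$ we have $\Phi(S)=\Phi(\emptyset)-\sum_{i\in S}\tau_i$. If all four sets screened-off, comparing the first two with the last two would give $\tau_5+\tau_6=0$. This pattern therefore requires interaction among the causes.

Finally, strong influence cannot be replaced by weak influence in Theorem 1. Extending a coin-tossing example of Sober and Steel, take $n\ge2$ independent coins that jointly screen-off, with

$$f(x)=\tfrac14\Bigl(1+\prod_i x_i\Bigr),\qquad g(x)=\tfrac14\Bigl(2-\prod_i(1-x_i)\Bigr).$$

Each cause sometimes raises each effect and never lowers either. Yet fixing any one cause makes $f$ or $g$ constant, so every non-empty set screens-off.

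## 6 Completeness and Faithfulness

Sober and Steel used their theorem to argue that an incomplete cause that screens-off lends no support to the principle that complete causes do. Under the four conditions, with $R=\emptyset$, we can say exactly when such a finding contradicts the principle. Suppose that $V$ is complete and that a proper subset $S$ screens-off. If the omitted causes are all concordant, or all discordant, then $V$ does not screen-off, and (2) bounds the size of the failure from below. If both kinds are omitted, then $\{S\}$ and $\{S,V\}$ are both antichains. By Theorem 2, the finding is then compatible with either verdict on $V$.

The results also bear on faithfulness, the assumption that there are no independencies beyond those that the causal graph requires. One defence of it is that the exceptional parameter values have measure zero (Spirtes *et al.* [2000]). That gives no assurance about a system whose parameters have been tuned. Corollary 2 holds at every parameter value that meets the four conditions. When there are many monotone causes, most sets of causes fail to screen-off, however the system was designed.

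Two questions are left open. The function $f$ used for Theorem 2 is monotone but not strictly so, and I do not know whether every antichain occurs when each monotone cause must move both effects in *every* background. And the necessity of alignment has been proved only for dichotomous causes.

## Appendix: Proofs of Theorems 1–4 and Corollaries 2 and 3

Write $f_S=\mathbb E[X\mid C_S]$ and $g_S=\mathbb E[Y\mid C_S]$, abbreviate $S\cup\{i\}$ to $S+i$, and use $\pi$ also for marginal probabilities of the causes. Two dichotomous variables are independent exactly when their covariance is zero. We use Chebyshev's identity, as Sober and Steel do: for a distribution $\mu$ on a finite set,

$$\operatorname{Cov}_\mu(u,v)=\sum_{\{a,b\}}\mu(a)\mu(b)\,[u(b)-u(a)]\,[v(b)-v(a)], \tag{A.1}$$

where the sum is over unordered pairs of distinct points.

### Proof of Theorem 1

The FKG inequality states that, under a totally positive distribution on a finite product of linearly ordered sets, any two coordinatewise non-decreasing functions have non-negative covariance (Fortuin *et al.* [1971]).

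*Step 1: the omitted causes.* Fix $i\in P$, a set $S$ not containing $i$, a state $s$ of $C_S$, and states $a<b$ of $C_i$. Let $y$ range over the states of the causes outside $S+i$. Put $\mu_a(y)=\pi(s,a,y)/\pi(s,a)$, and define $\mu_b$ similarly. We claim that

$$\sum_y\psi(y)\mu_b(y)\ \ge\ \sum_y\psi(y)\mu_a(y) \tag{A.2}$$

whenever $\psi$ is non-decreasing in the coordinates that belong to $P$.

Write $y=(w,r)$, where $w$ consists of those coordinates. The three groups are independent, so $\mu_a(w,r)=\lambda_a(w)\nu(r)$ and $\mu_b(w,r)=\lambda_b(w)\nu(r)$, with the same $\nu$. Here $\lambda_a(w)$ is proportional to $Pr(C_P=(s_P,a,w))$, where $s_P$ is the part of $s$ in $P$. Hence $\lambda_a$ is totally positive.

For $w\le w'$, total positivity applied to $(s_P,b,w)$ and $(s_P,a,w')$ gives $\lambda_b(w)\lambda_a(w')\le\lambda_a(w)\lambda_b(w')$. Thus $L=\lambda_b/\lambda_a$ is non-decreasing. So is $\bar\psi(w)=\sum_r\psi(w,r)\nu(r)$. By FKG,

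$$\mathbb E_{\lambda_b}[\bar\psi]=\mathbb E_{\lambda_a}[\bar\psi L]\ \ge\ \mathbb E_{\lambda_a}[\bar\psi]\;\mathbb E_{\lambda_a}[L]=\mathbb E_{\lambda_a}[\bar\psi],$$

which is (A.2).

*Step 2: influence survives averaging.* Let $D_f=f_{S+i}(s,b)-f_{S+i}(s,a)$, and define $D_g$ similarly. By Mon, we may apply (A.2) to $\psi=f(s,a,\cdot)$ and to $\psi=g(s,b,\cdot)$. This gives

$$D_f\ge\sum_y\mu_b(y)\,\Delta_{ab}f(s,y),\qquad D_g\ge\sum_y\mu_a(y)\,\Delta_{ab}g(s,y).$$

Every term on the right is non-negative. Multiplying and using the Cauchy–Schwarz inequality, we obtain

$$\pi(s,a)\,\pi(s,b)\,D_fD_g\ \ge\ W_{ab}(s)^2, \tag{A.3}$$

where

$$W_{ab}(s)=\sum_y\sqrt{\pi(s,a,y)\,\pi(s,b,y)\,\Delta_{ab}f(s,y)\,\Delta_{ab}g(s,y)} .$$

*Step 3: adding one cause.* We have $\Phi(S)=\mathbb E[XY]-\mathbb E[f_Sg_S]$. Also, $f_S$ and $g_S$ are the conditional expectations of $f_{S+i}$ and $g_{S+i}$ given $C_S$. Therefore

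$$\Phi(S)-\Phi(S+i)=\mathbb E\,[\operatorname{Cov}(f_{S+i},g_{S+i}\mid C_S)].$$

Apply (A.1) in each state $s$, then (A.3), and then Cauchy–Schwarz with $\sum_s\pi(s)=1$:

$$\Phi(S)-\Phi(S+i)\ \ge\ \sum_{a<b}\sum_s\frac{W_{ab}(s)^2}{\pi(s)}\ \ge\ \sum_{a<b}\Bigl(\sum_sW_{ab}(s)\Bigr)^2=\tau_i .$$

Replacing $Y$ by $1-Y$ exchanges the roles of $P$ and $N$, reverses the sign of $\Phi$, and preserves the four conditions and each $\tau_i$. So $\Phi(S+i)-\Phi(S)\ge\tau_i$ for $i\in N\setminus S$.

If $S\prec T$, pass from $S$ to $T$ by adding concordant causes and deleting discordant ones, one at a time. Summing the inequalities gives (1). In particular, $\Phi(S)$ and $\Phi(T)$ are not both zero, so the screening family is an antichain.

*Step 4: mutual information.* Let $Q_s$ be the joint distribution of the effects given $C_S=s$, and let $Q'_s$ be the product of its marginals. These two distributions have the same marginals, so

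$$\operatorname{Cov}(X,Y\mid s)=\sum_{e_1,e_2}(Q_s-Q'_s)(e_1,e_2)\,\bigl(X(e_1)-\tfrac12\bigr)\bigl(Y(e_2)-\tfrac12\bigr).$$

The absolute value of this is at most $\frac14\|Q_s-Q'_s\|_1$. Pinsker's inequality says that the relative entropy of $Q_s$ with respect to $Q'_s$ is at least $\frac12\|Q_s-Q'_s\|_1^2$ (see Cover and Thomas [1991]). Averaging over $s$ and using Jensen's inequality gives

$$I(S)\ \ge\ 8\,\mathbb E[\operatorname{Cov}(X,Y\mid C_S)^2]\ \ge\ 8\,\Phi(S)^2. \tag{A.4}$$

Since $|\Phi(S)|+|\Phi(T)|\ge\Phi(S)-\Phi(T)$, inequality (2) follows from (1). □

### Proof of Theorem 2

Screening-off by $S$ imposes one equation for each state of $C_S$. The following construction makes all but one of these equations hold automatically, and lets us decide the remaining one separately for each $S$. Let $\mathbf 1_S$ be the state in which exactly the causes in $S$ equal 1.

**Lemma 1**

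Let $G$ be an integer-valued function on the subsets of $V$, with $|G|\le n+1$. There are independent dichotomous causes and dichotomous effects, with all joint states of positive probability, such that:

(i) $S$ screens-off if and only if $G(S)=0$;

(ii) $f(x)=\frac14(1+\chi(x))$, where $\chi(x)=\prod_i x_i$;

(iii) $g(\mathbf 1_S)<g(\mathbf 1_T)$ whenever $G(S)<G(T)$.

*Proof.* Let the causes be independent, each equal to 1 with probability $\delta\in(0,1)$. Define

$$\gamma(x)=\sum_{T\subseteq V}G(T)\prod_{i\in T}\frac{x_i-\delta}{1-\delta}\ \prod_{i\notin T}\frac{1-x_i}{1-\delta}.$$

This polynomial is affine in each variable. Its conditional expectation, given that all causes in $S$ equal 1, is therefore found by setting $x_i=1$ for $i\in S$ and $x_i=\delta$ otherwise. Only the term $T=S$ survives, so

$$\mathbb E[\gamma(C)\mid C_i=1\text{ for all }i\in S]=G(S). \tag{A.5}$$

As $\delta\to0$, we have $\gamma(\mathbf 1_S)\to G(S)$ for every $S$. Fix $\delta$ so small that $|\gamma(\mathbf 1_S)-G(S)|<\frac12$ for all $S$. Define $f$ by (ii), and put

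$$\eta=\frac1{4(n+2)},\qquad g=\tfrac12+\eta\gamma,\qquad h=\tfrac14g+\tfrac18\chi .$$

Then $\frac14<g<\frac34$, and (iii) holds because $G$ is integer-valued.

Given $C=x$, assign the outcomes $(1,1),(1,0),(0,1),(0,0)$ of the effects the probabilities

$$h,\qquad f-h,\qquad g-h,\qquad 1-f-g+h. \tag{A.6}$$

When $\chi=0$, these are $g/4$, $(1-g)/4$, $3g/4$, and $3(1-g)/4$. When $\chi=1$, they are $(1+2g)/8$, $(3-2g)/8$, $(6g-1)/8$, and $(5-6g)/8$. In both cases they are positive and sum to one.

Now condition on a state $s$ of $C_S$. If some coordinate of $s$ is 0, then $\chi=0$ throughout. Thus $f=\frac14$ and $h=\frac14g$, and the conditional covariance of the effects is zero.

In the remaining state, every coordinate of $s$ is 1; this includes the case $S=\emptyset$. The conditional mean of $\chi$ is $r=\delta^{\,n-|S|}$, and by (A.5) that of $g$ is $\bar g=\frac12+\eta G(S)$. The conditional covariance is

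$$\bigl(\tfrac14\bar g+\tfrac18r\bigr)-\tfrac14(1+r)\,\bar g=-\tfrac14\,r\,\eta\,G(S).$$

This proves (i). □

Given the antichain $\mathcal A$, let $\mathcal U$ consist of the sets lying strictly above some member of $\mathcal A$. The families $\mathcal A$ and $\mathcal U$ are disjoint. The rank $\rho(S)=|S\cap P|+|N\setminus S|$ lies between 0 and $n$, and increases strictly along $\prec$. Put

$$G(S)=\begin{cases}0&\text{if }S\in\mathcal A,\\ \rho(S)+1&\text{if }S\in\mathcal U,\\ \rho(S)-n-1&\text{otherwise.}\end{cases}$$

Then $|G|\le n+1$, and $G$ vanishes exactly on $\mathcal A$.

Suppose that $S\prec T$. If $S\in\mathcal A\cup\mathcal U$, then $T\in\mathcal U$, and so $G(S)<G(T)$. Otherwise $G(S)<0$, and either $G(T)\ge0$ or $G(T)-G(S)=\rho(T)-\rho(S)>0$. Thus $G$ increases strictly along $\prec$.

Apply Lemma 1. The screening family is $\mathcal A$, and n-D and Al hold. The function $f$ is non-decreasing in every cause. By (iii), $g$ is strictly increasing in each cause in $P$ and strictly decreasing in each cause in $N$. This gives Mon. When all the other causes equal 1, changing a cause in $P\cup N$ changes both $f$ and $g$. This gives s-I. □

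### Proof of Corollary 2

(a) Fix $S\cap R$. The map $S\mapsto(S\cap P)\cup(N\setminus S)$ identifies $\preceq$ with inclusion among the subsets of an $m$-element set. By Sperner's ([1928]) theorem, the largest antichain there has $\binom m{\lfloor m/2\rfloor}$ members. This number is less than $2^m/\sqrt m$. There are $2^{n-m}$ choices for $S\cap R$, and sets that differ on $R$ are incomparable. Theorem 1 gives the bound, and Theorem 2 shows that it is attained.

(b) A set $S$ is comparable with $V$ exactly when $P\setminus S$ or $N\setminus S$ is empty. This proves the first assertion, and settles the case $pq=0$.

Suppose that $p,q\ge1$. The map $S\mapsto(P\setminus S,\,N\setminus S)$ identifies the sets incomparable with $V$ with a product of two ranked orders. These are the non-empty subsets of $P$ under reverse inclusion, and the non-empty subsets of $N$ under inclusion. The levels of the product have the sizes that appear in the definition of $M(p,q)$.

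A ranked order has the *normalized matching property* if every subset of a level below the top is covered by at least as large a proportion of the next level as it occupies of its own. In such an order, no antichain is larger than the largest level. If two orders have this property and have log-concave level sizes, their product has the property too (Hsieh and Kleitman [1973]; Harper [1974]; for both facts, see Engel [1997], Chapter 4).

Each of our factors has the property, because consecutive levels form a biregular bipartite graph. Its level sizes are consecutive binomial coefficients, which are log-concave. Hence the largest antichain containing $V$ has exactly $M(p,q)$ members. Apply Theorems 1 and 2.

(c) By (A.4), if $I(S)<2k^2\tau^2$ then $|\Phi(S)|<k\tau/2$. Divide $[-k\tau/2,k\tau/2)$ into $k$ half-open intervals of length $\tau$. By (1), the sets whose $\Phi$-values lie in any one interval form an antichain. Apply the antichain bound from (a) to each interval. □

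### Proof of Corollary 3

For necessity, fix $i$, and hold the other causes at a state in which changing $C_i$ changes both effects. Since $C_i$ is dichotomous, its states can be ordered so that it is concordant or discordant in this background. By Corollary 1, $V$ and $V\setminus\{i\}$ cannot both screen-off.

For sufficiency, apply Lemma 1 with $G=0$ on $\mathcal F$ and $G=1$ elsewhere. The screening family is $\mathcal F$. Since $G(V)=0$ and $G(V\setminus\{i\})=1$, parts (ii) and (iii) show that changing $C_i$, with the other causes at 1, changes both $f$ and $g$. □

### Proof of Theorem 3

Theorem 1 shows that (i) implies (ii). For the converse, suppose that $\pi$ is not aligned.

For distinct $i,j$ and a state $s$ of the other causes, consider $\kappa=\operatorname{Cov}(C_i,C_j\mid s)$. It has the sign of

$$\log\pi(s,1,1)-\log\pi(s,1,0)-\log\pi(s,0,1)+\log\pi(s,0,0).$$

Suppose that $\kappa$ were always zero for causes in different groups. Then no monomial in the multilinear expansion of $\log\pi$ would involve two groups, and the groups would be mutually independent. Suppose also that $\kappa$ were always non-negative within $P$ and within $N$. A strictly positive distribution that is totally positive in each pair of coordinates, with the others fixed, is totally positive (Karlin and Rinott [1980], Proposition 2.1). So $\pi$ would be aligned.

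We can therefore choose $i\in P\cup N$, $j\ne i$, and $s$ such that either $\kappa<0$, or else $\kappa>0$ and $j$ is in a different group from $i$. Put $S=V\setminus\{i,j\}$. Let $\epsilon_k=1$ for $k\in P$, $\epsilon_k=-1$ for $k\in N$, and $\epsilon_k=-\epsilon_i$ for $k\in R$. Thus $\epsilon_j=-\epsilon_i$ when $\kappa>0$.

The function $x_i\mapsto\mathbb E[C_j\mid s,x_i]$ has slope $\kappa/\operatorname{Var}(C_i\mid s)$. Let $t$ be the absolute value of this slope, so that $0<t<1$. Define

$$(u,v)=\begin{cases}(\,tx_i+x_j,\ \ \epsilon_ix_i+\epsilon_jx_j\,)&\text{if }\kappa<0,\\ (\,x_i+x_j,\ \ \epsilon_i(tx_i-x_j)\,)&\text{if }\kappa>0.\end{cases}$$

In the first case $\mathbb E[u\mid s,x_i]$ does not depend on $x_i$. In the second case $\mathbb E[v\mid s,x_i]$ does not.

Let $J$ be the indicator of $x_S=s$, and for small $\eta>0$ put

$$f=\tfrac12+\eta\Bigl(3\sum_{k\in S}x_k+Ju\Bigr),\qquad g=\tfrac12+\eta\Bigl(3\sum_{k\in S}\epsilon_kx_k+Jv\Bigr).$$

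Since $|u|,|v|\le2$, raising a cause $k\in S$ strictly raises $f$ and strictly moves $g$ in the direction $\epsilon_k$. The same is true of $k=i$ and $k=j$ when $J=1$, and these two causes have no influence when $J=0$. So Mon and s-I hold.

Now compute $f_{S+i}$ and $g_{S+i}$ by averaging $f$ and $g$ under $\pi$. Put $h=f_{S+i}\,g_{S+i}$, and define the distribution of the effects by (A.6). All four probabilities tend to $\frac14$ as $\eta\to0$, so they are positive for small $\eta$.

By the choice of $h$, the set $S+i$ screens-off. Consequently

$$\operatorname{Cov}(X,Y\mid C_S)=\operatorname{Cov}(f_{S+i},g_{S+i}\mid C_S).$$

In the state $s$, one of the two functions on the right is constant in $x_i$. In every other state of $C_S$, both are. Hence $S$ also screens-off. But $S$ and $S+i$ are comparable, so (ii) fails. □

### Proof of Theorem 4

Let $\mu$ be the distribution of the omitted causes given $C_S=s$. Because the composite screens-off, (A.1) gives

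$$\operatorname{Cov}(X,Y\mid s)=\sum_{\{y,y'\}}\mu(y)\mu(y')\,d_s(y,y').$$

If the stated condition holds at $s$, this is non-zero for every strictly positive $\mu$.

Suppose instead that the condition fails at every $s$. If all the $d_s(y,y')$ vanish, any $\mu$ gives covariance zero. Otherwise $d_s$ takes both signs. Placing probability $\frac12$ on each of $y$ and $y'$ gives covariance $\frac14d_s(y,y')$. By continuity, there are strictly positive distributions giving covariances of both signs, and some mixture of them gives covariance zero.

Choose such a distribution for each $s$, and give $C_S$ the uniform distribution. The resulting distribution of the causes is non-degenerate, and under it $S$ screens-off. □
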